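# WHEN FINE SUBDIVISIONS ELIMINATE THE DUALITY GAP OF THE EXTENDED CELIS–DENNIS–TAPIA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Wang, Ai, and Shuai characterized the hyperplanes whose second-order-cone (SOC) constraints narrow the duality gap of the extended Celis–Dennis–Tapia (CDT) problem. We study when such constraints eliminate the gap, for problems with a unit ball constraint and any number of further quadratic constraints. Under the Slater condition, we prove that a positive gap is eliminated by every sufficiently fine polyhedral subdivision if and only if each global minimizer satisfies a strong second-order condition. In that case, repeated splitting of a convex body that generalizes the "optimal line segment" reaches an exact global minimizer in finitely many steps. If each constraint contributes an SOC constraint, the condition holds for almost all data, after one slack variable is added when some constraint is not strictly convex. If the condition holds and the minimizer is unique, the number of subproblems needed is bounded in terms of the number of constraints and a conditioning parameter, independently of the dimension. Finally, we give a three-dimensional classical CDT problem whose gap is not eliminated by any finite family of hyperplanes.

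**Key words.** quadratically constrained quadratic programming, CDT problem, second-order cone, SDP relaxation, branching, finite termination

**AMS subject classifications.** 90C20, 90C22, 90C26, 90C46

## 1. Introduction.

The subject of this paper is the problem

$$
\begin{array}{lll}(QP)&\text{minimize}&q_0(d)\\&\text{subject to}&q_1(d)=\|d\|^2-1\le0,\\&&q_i(d)\le0,\quad i=2,\dots,m,\end{array}\tag{1.1}
$$

where $q_i(d)=d^TQ_id+2b_i^Td+c_i$, the matrices $Q_i$ are symmetric, and $d\in\mathcal R^n$. For $m=2$ this is the extended CDT problem. If moreover $Q_2\succeq0$, it is the classical problem of Celis, Dennis, and Tapia [9].

The Lagrangian Hessian of a CDT problem may be indefinite at a global minimizer [23], so its semidefinite programming (SDP) relaxation may have a gap. Ai and Zhang [2] determined exactly when this happens. The problem can be solved in polynomial time by algebraic methods [4, 16]. Much work has gone into tightening the relaxation. Sturm and Zhang [19] introduced the SOC constraint obtained by multiplying a ball constraint by a linear inequality. Stronger bounds for two ellipsoids were developed in [7, 21, 10] and, most recently, in [8].

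Yuan, Wang, Ai, and Shuai [22] split the feasible region by a hyperplane and imposed an SOC constraint on each side. Their main result [22, Theorem 3.5] says that, for $m=2$, the split narrows a positive gap if and only if the hyperplane crosses a certain open segment. They asked whether a suitable hyperplane removes the gap altogether. They proved that it does when $q_2$ is a product of affine functions, for classical problems with $n=2$, and for a special family with $n=3$. Wang [20] studied the related problem with two intersecting linear cuts. Anstreicher [3] obtained very good numerical results for two ellipsoids by repeated hyperplane branching.

Second-order conditions are known to help global methods in other ways. They are used to control the clustering of boxes in branch-and-bound [11] and to build exclusion regions [17]. They also give finite convergence of Lasserre's hierarchy as the degree increases [13]. Sum-of-squares certificates of fixed degree on the pieces of a subdivision are studied in [1]. We are not aware of an earlier criterion for SOC splitting to reach the exact optimal value.

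We supply such a criterion for all $n$ and $m$, using relaxations whose matrix variable stays of order $n+1$. The optimal segment of [22] is a special case of a convex body $K(X)$ attached to each relaxed solution $X$. One might expect these bodies to shrink to a point as the gap closes. Our main result, Theorem 4.4, shows that under the Slater condition their diameters stay bounded away from zero exactly when a strong second-order condition holds at every global minimizer. In that case a small cell cannot contain any of them, and so it has no gap.

Section 2 defines the relaxations and the body $K(X)$. Section 3 extends [22, Theorem 3.5] to any number of constraints and of previous splits. Section 4 proves the main theorem and the finite termination of a splitting algorithm. Section 5 treats two ellipsoids, generic data, and a bound independent of $n$. Section 6 answers the question of [22] negatively for $n=3$, even when any finite number of hyperplanes is allowed. Subproblems are assumed to be solved exactly, and no polynomial running time is claimed.

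We write $A\bullet B=\operatorname{tr}AB$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $SOC=\{(t;x):\|x\|\le t\}$. The optimal value of a problem $(*)$ is $v(*)$, which is $+\infty$ if $(*)$ is infeasible. The feasible region $\Omega$ of $(QP)$ is assumed nonempty, and $v^*=v(QP)$. The Slater condition means that some point satisfies all constraints strictly.

## 2. Preliminary knowledge.

Put $M_i=\begin{bmatrix}c_i&b_i^T\\b_i&Q_i\end{bmatrix}$. The SDP relaxation of $(QP)$ is

$$
(SP)\qquad\min\ M_0\bullet X\quad\text{s.t. }X\in\mathcal F:=\{X\succeq0:\ X_{00}=1,\ M_i\bullet X\le0,\ i=1,\dots,m\}.
$$

The set $\mathcal F$ is compact. **In sections 2–5 we assume that the duality gap $v^*-v(SP)$ is positive.**

Each $X\in\mathcal F$ has the form

$$
X=\begin{bmatrix}1&z^T\\z&zz^T+\Sigma\end{bmatrix},\qquad\Sigma\succeq0,
$$

and $X$ has rank one if and only if $\Sigma=0$, in which case $z\in\Omega$. For a polynomial $p$ of degree at most two with quadratic part $d^TPd$, put $L_X(p)=p(z)+P\bullet\Sigma$. Then $L_X(q_i)=M_i\bullet X$, and $L_X(p)\ge0$ whenever $p\ge0$ on $\mathcal R^n$.

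SOC constraints come from convex constraints, so we convexify by adding multiples of $q_1$. Fix a set $J\subseteq\{1,\dots,m\}$ containing $1$, and numbers $\tau_i\ge0$ $(i\in J)$ with $\tau_1=0$ and $P_i:=Q_i+\tau_iI\succ0$. Define

$$
p_i=q_i+\tau_iq_1,\qquad\mathcal E_i=\{d:p_i(d)\le0\}\supseteq\Omega,\qquad i\in J.
$$

If $X\in\mathcal F$ and $\Sigma\ne0$, then

$$
p_i(z)=L_X(p_i)-P_i\bullet\Sigma<0.\tag{2.1}
$$

Such an $X$ exists because the gap is positive. Hence $\mathcal E_i$ is an ellipsoid with nonempty interior, and $\mathcal E_i=\{d:B_i(1;d)\in SOC\}$ for a nonsingular matrix $B_i$ whose first row is a positive multiple of $(1,0,\dots,0)$. Let $\mathcal U_i$ be the set of nonzero affine functions that are nonnegative on $\mathcal E_i$. These are the functions $u(d)=s^TB_i(1;d)$ with $0\ne s\in SOC$.

A *cell* is a polyhedron $D=\{d:\ell_j(d)\ge0,\ j=1,\dots,k\}$, where $k\ge0$ and the $\ell_j(d)=a_j^T(1;d)$ are nonconstant. Its relaxation is

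$$
\begin{array}{lll}(SOCP(D))&\text{minimize}&M_0\bullet X\\&\text{subject to}&X\in\mathcal F,\\&&B_iXa_j\in SOC,\quad i\in J,\ j=1,\dots,k.\end{array}
$$

The SOC constraints say that $L_X(u\ell_j)\ge0$ for all $u\in\mathcal U_i$. For $m=2$ and $k=1$, the choice $J=\{1\}$ gives the model $(SOCP(a))$ of [22]. When $Q_2\succ0$, the choice $J=\{1,2\}$, $\tau_2=0$ gives their model $(CDTSP(a))$.

A *subdivision* is a finite family of cells covering $\Omega$. The least of the values $v(SOCP(D))$ over its cells is at most $v^*$. If it equals $v^*$, we say that the subdivision *eliminates the gap*.

**Definition 2.1.** For $X\in\mathcal F$ with $\Sigma\ne0$, put

$$
K_i(X)=\Big\{z+\frac{\Sigma\nabla u}{u(z)}:u\in\mathcal U_i\Big\},\qquad K(X)=\operatorname{conv}\bigcup_{i\in J}K_i(X).
$$

If $\Sigma=0$, put $K(X)=\{z\}$.

By (2.1), $u(z)>0$. The vectors $-\nabla u/u(z)$ form the polar set of $\mathcal E_i-z$. Thus $K_i(X)$ and $K(X)$ are compact convex sets containing $z$.

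**Lemma 2.2.** *Let $X\in\mathcal F$.*

(i) *$X$ is feasible for $(SOCP(D))$ if and only if $K(X)\subseteq D$.*

*Suppose in addition that $\Sigma\ne0$, and let $i\in J$.*

(ii) *$K_i(X)\subseteq\mathcal E_i$.*

(iii) *If $\Pi$ is an orthogonal projector and $\eta=\operatorname{diam}\Pi K(X)$, then $\|\Pi\Sigma\|\le\eta$, and $\|\Pi\Sigma\nabla u\|\le\eta\,u(z)$ for $u\in\mathcal U_i$.*

(iv) *Let $e=\Sigma w\ne0$, and let $s_-<0<s_+$ be the roots of $p_i(z+se)=0$. Then $w^T(K_i(X)-z)=[-1/s_+,\,-1/s_-]$.*

*Proof.* If $\Sigma=0$, then $L_X(u\ell)=u(z)\ell(z)$ for affine $\ell$. Since $u(z)\ge0$ and $u\equiv1$ is allowed, (i) follows in this case. If $\Sigma\neq0$, it follows from

$$
L_X(u\ell)=u(z)\ell(z)+\nabla\ell^T\Sigma\nabla u=u(z)\,\ell\Big(z+\frac{\Sigma\nabla u}{u(z)}\Big).\tag{2.2}
$$

(ii) Let $u,u'\in\mathcal U_i$. As $uu'\ge0$ on $\mathcal E_i$, the S-lemma [14] gives $\lambda\ge0$ with $uu'+\lambda p_i\ge0$ on $\mathcal R^n$. Hence $L_X(uu')\ge0$. By (2.2), every $u'\in\mathcal U_i$ is nonnegative on $K_i(X)$.

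(iii) For a unit vector $e$, the functions $2\pm e^T(d-z)$ belong to $\mathcal U_1$. So $z\pm\Sigma e/2\in K(X)$, which gives the first inequality. The second holds because $z\in K(X)$.

(iv) Put $t=e^T\nabla u/u(z)$. Then $0\le u(z+s_\pm e)=u(z)(1+s_\pm t)$. Equality holds when $u$ defines the tangent hyperplane of $\mathcal E_i$ at $z+s_\pm e$. ∎

## 3. Narrowing the duality gap on a cell.

For a nonconstant affine function $\ell$, let $D^\pm$ be the cell obtained by adding the inequality $\pm\ell\ge0$ to $D$.

**Theorem 3.1.** *Suppose that $(SOCP(D))$ is feasible. Then*

$$
\min\{v(SOCP(D^+)),\,v(SOCP(D^-))\}>v(SOCP(D))
$$

*if and only if $\ell$ takes both a positive and a negative value on $K(X)$ for every optimal solution $X$ of $(SOCP(D))$.*

*Proof.* The feasible sets of the two new problems are compact subsets of the old one. So the inequality fails exactly when some optimal $X$ remains feasible for one of them. By Lemma 2.2(i), this means that $\ell\ge0$ on $K(X)$ or $\ell\le0$ on $K(X)$. ∎

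*Note 3.1.* Let $m=2$ and assume the Slater condition. By [2] and [22, Theorems 2.4 and 2.6], $(SP)$ has a unique optimal solution $\hat X$. It has rank two and satisfies $M_1\bullet\hat X=M_2\bullet\hat X=0$. Write $\Sigma=ee^T$. The line $z+\mathcal Re$ meets the unit sphere at points $\hat d_1,\hat d_2$ with $q_2(\hat d_1)<0<q_2(\hat d_2)$.

Since $L_{\hat X}(p_i)=0$, the roots of $p_i(z+se)=0$ satisfy $s_-s_+=-1$. Lemma 2.2(iv), with $e^Tw=1$, shows that $K_i(\hat X)$ is the chord cut from this line by $\mathcal E_i$. For $J=\{1\}$ we get $K(\hat X)=[\hat d_1,\hat d_2]$, and Theorem 3.1 with $D=\mathcal R^n$ gives the criterion of [22, Theorem 3.5]. For $J=\{1,2\}$ the segment $K(\hat X)$ extends beyond $\hat d_1$, because $p_2(\hat d_1)<0$. Strictly more hyperplanes then narrow the gap.

## 4. Eliminating the duality gap.

Let $d^*$ be a global minimizer of $(QP)$. A *multiplier* at $d^*$ is a nonzero vector $y=(y_0,\dots,y_m)\ge0$ with

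$$
\sum_{i=0}^my_i\nabla q_i(d^*)=0,\qquad y_iq_i(d^*)=0\quad(i=1,\dots,m).
$$

With $H(y)=\sum_{i=0}^my_iQ_i$, these conditions are equivalent to the identity

$$
y_0(q_0(d)-v^*)+\sum_{i=1}^my_iq_i(d)=(d-d^*)^TH(y)(d-d^*).\tag{4.1}
$$

Put $g_i=\nabla p_i(d^*)$ for $i\in J$, and define

$$
I(y)=\{i\in J:\ y_i>0,\text{ and }\tau_i=0\text{ or }y_1>0\},\qquad T(y)=\{e:\ g_i^Te=0,\ i\in I(y)\}.
$$

For $i\in I(y)$ we have $p_i(d^*)=0$, and hence $g_i\ne0$. Replacing $g_i$ by $\nabla q_i(d^*)$ does not change $T(y)$.

**Definition 4.1.** A global minimizer $d^*$ has *Property $\mathcal S$* if there is a multiplier $y$ at $d^*$ such that $H(y)$ is positive definite on $T(y)$.

Suppose that $J=\{1,\dots,m\}$, that $y_0=1$, and that either $y_1>0$ or all $\tau_i=0$. Then the requirement on $y$ is Robinson's strong second-order sufficient condition [15]. Property $\mathcal S$ requires neither independent active gradients nor strict complementarity.

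Call $X\in\mathcal F$ *obstructing* if $\operatorname{rank}X\ge2$ and $M_0\bullet X\le v^*$. Define

$$
\delta^*=\inf\{\operatorname{diam}K(X):X\text{ is obstructing}\}.
$$

The first lemma is the key estimate. Its right-hand side carries the factor $\sigma$, so it remains informative when $X$ is arbitrarily close to rank one.

**Lemma 4.2.** *Let $y$ be a multiplier at $d^*$, and let $X$ be obstructing. Put $\zeta=z-d^*$, $S=\Sigma+\zeta\zeta^T$, and $\sigma=\operatorname{tr}S>0$. Then $H(y)\bullet S\le0$. Moreover, for every $i\in I(y)$ and every orthogonal projector $\Pi$,*

$$
\|\Pi Sg_i\|\le\kappa_i\,\sigma\,\big(\operatorname{diam}\Pi K(X)+\|\zeta\|\big),\tag{4.2}
$$

*where $\kappa_i=\|P_i\|+\|H(y)\|(1/y_i+\tau_i/y_1)$, and $\tau_i/y_1$ is read as $0$ if $\tau_i=0$.*

*Proof.* Applying $L_X$ to (4.1) gives

$$
y_0(L_X(q_0)-v^*)+\sum_{i=1}^my_iL_X(q_i)=H(y)\bullet S.
$$

Every term on the left is nonpositive. Hence $H(y)\bullet S\le0$, and $-L_X(q_i)\le\|H(y)\|\sigma/y_i$ whenever $i\geq1$ and $y_i>0$.

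Let $i\in I(y)$. Then

$$
p_i(d)=g_i^T(d-d^*)+(d-d^*)^TP_i(d-d^*),\tag{4.3}
$$

so $u(d)=-g_i^T(d-d^*)$ belongs to $\mathcal U_i$. Applying $L_X$ to (4.3) yields

$$
0<u(z)=P_i\bullet S-L_X(q_i)-\tau_iL_X(q_1)\le\kappa_i\sigma.
$$

Finally, $Sg_i=-\Sigma\nabla u-u(z)\zeta$. Now (4.2) follows from Lemma 2.2(iii). ∎

**Lemma 4.3.** *Suppose that $(QP)$ satisfies the Slater condition. If a global minimizer $d^*$ lies in the interior of a cell $D$ with $v(SOCP(D))\ge v^*$, then $d^*$ has Property $\mathcal S$.*

*Proof.* Consider the image of $\{X\succeq0:X_{00}=1\}$ under the affine map

$$
X\mapsto\big(v^*-M_0\bullet X,\ -M_1\bullet X,\dots,-M_m\bullet X,\ (B_iXa_j)_{i,j}\big).
$$

By assumption, this convex set misses the interior of the self-dual cone $\mathcal R_+^{m+1}\times\prod_{i,j}SOC$. Hence some nonzero element $(y,(s_{ij}))$ of the cone has nonpositive inner product with the whole image. Put $u_{ij}(d)=s_{ij}^TB_i(1;d)$ and take $X=(1;d)(1;d)^T$. We obtain

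$$
\varphi:=y_0(q_0-v^*)+\sum_{i=1}^my_iq_i-\sum_{i,j}\ell_ju_{ij}\ge0\quad\text{on }\mathcal R^n.
$$

At $d^*$ every term is nonpositive, so every term vanishes. Since $\ell_j(d^*)>0$, we get $u_{ij}(d^*)=0$. Also, with $x=d-d^*$, we have $\varphi=x^T\Phi x$ for some $\Phi\succeq0$.

Let $J'$ be the set of $i\in J$ for which some $u_{ij}$ is nonzero. Suppose that $J'$ is empty. Then $y\ne0$, and the Slater condition forces $y_0>0$. Applying $L_X$ to $\varphi$ at an optimal solution of $(SP)$ gives $v(SP)\ge v^*$, a contradiction. So $J'\ne\emptyset$.

Let $i\in J'$. A member of $\mathcal U_i$ vanishes at $d^*\in\mathcal E_i$. Therefore $d^*$ is a boundary point of $\mathcal E_i$, identity (4.3) holds, and each $u_{ij}$ is a nonnegative multiple of $-g_i^Tx$. Consequently, for some $\beta_i>0$ and $w_i\in\mathcal R^n$,

$$
-\sum_j\ell_ju_{ij}=(g_i^Tx)(\beta_i+w_i^Tx)=\beta_ip_i-\beta_ix^TP_ix+(g_i^Tx)(w_i^Tx).
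$$

Substituting this into $\varphi$ gives

$$
y_0(q_0-v^*)+\sum_{i=1}^my_iq_i+\sum_{i\in J'}\beta_ip_i=x^T\Big(\Phi+\sum_{i\in J'}\beta_iP_i\Big)x-\sum_{i\in J'}(g_i^Tx)(w_i^Tx).\tag{4.4}
$$

Write the left side as $\bar y_0(q_0-v^*)+\sum_{i\ge1}\bar y_iq_i$ by expanding $p_i=q_i+\tau_iq_1$. Then $0\ne\bar y\ge0$. The right side has zero value and zero gradient at $d^*$, so $\bar y$ is a multiplier.

For $i\in J'$ we have $\bar y_i\ge\beta_i$ and $\bar y_1\ge\beta_i\tau_i$. Thus $J'\subseteq I(\bar y)$. The last sum in (4.4) therefore vanishes for $x\in T(\bar y)$, and what remains is positive definite. ∎

**Theorem 4.4.** *Suppose that $(QP)$ satisfies the Slater condition and has a positive duality gap. The following statements are equivalent.*

(a) *Every global minimizer has Property $\mathcal S$.*

(b) *$\delta^*>0$.*

(c) *There is $\delta>0$ such that every subdivision whose cells have diameter less than $\delta$ eliminates the gap.*

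(d) *Some subdivision eliminates the gap and has each global minimizer in the interior of one of its cells.*

*The implications* (a)⇒(b)⇒(c) *hold without the Slater condition, and one may take $\delta=\delta^*$.*

*Proof.* (a)⇒(b). Suppose that $X_k$ are obstructing and $\operatorname{diam}K(X_k)\to0$. By Lemma 2.2(iii), $\Sigma_k\to0$. Pass to a subsequence with $z_k\to d^*$. Then $q_i(d^*)\le0$ for $i\ge1$ and $q_0(d^*)\le v^*$, so $d^*$ is a global minimizer. Let $y$ be given by Property $\mathcal S$.

In the notation of Lemma 4.2, we may assume that $S_k/\sigma_k\to\hat S$, where $\hat S\succeq0$ and $\operatorname{tr}\hat S=1$. That lemma, with $\Pi=I$, gives $H(y)\bullet\hat S\le0$ and $\hat Sg_i=0$ for $i\in I(y)$. The range of $\hat S$ thus lies in $T(y)$, where $H(y)$ is positive definite. This is a contradiction.

(b)⇒(c). Suppose that $v(SOCP(D))<v^*$. An optimal solution $X$ cannot have rank one, so it is obstructing. Since $K(X)\subseteq D$, we have $\operatorname{diam}D\ge\delta^*$.

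(c)⇒(d). Cover the unit ball by finitely many open cubes of diameter less than $\delta$, and take their closures.

(d)⇒(a). This is Lemma 4.3. ∎

The theorem leads to a method that needs no knowledge of $\delta^*$ or of the minimizers. It repeats the splitting rule of [22], with $K(X)$ in place of the segment.

**Algorithm 4.5.** Fix $\theta\in(0,1]$ and start with the single cell $\mathcal R^n$.

1. Select a current cell $D$ with the least value $v(SOCP(D))$, and an optimal solution $X$.
2. If $X$ has rank one, stop and return $z$.
3. Choose a unit vector $w$ such that the interval $w^TK(X)$ has length at least $\theta\operatorname{diam}K(X)$. Choose $t$ in the middle third of this interval. Replace $D$ by $D\cap\{w^Td\le t\}$ and $D\cap\{w^Td\ge t\}$, and go to step 1.

If $\theta\le1/\sqrt n$, some coordinate vector is an admissible $w$. By Lemma 2.2(iv), the intervals are found by solving scalar quadratic equations.

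**Theorem 4.6.** *Suppose that $(QP)$ has a positive duality gap.*

(i) *If every global minimizer has Property $\mathcal S$, then Algorithm 4.5 stops after finitely many steps and returns a global minimizer, whatever admissible choices are made. If a ball of radius $R$ contains all the $\mathcal E_i$, the depth of the splitting tree is at most $(1+6R/(\theta\delta^*))^n$.*

(ii) *Suppose that the Slater condition holds and some global minimizer lacks Property $\mathcal S$. If each $t$ is drawn uniformly from its admissible interval, then with probability one the algorithm never stops.*

*Proof.* The current cells cover $\mathcal R^n$, so the selected matrix satisfies $M_0\bullet X\le v^*$. If it has rank one, $z$ is a global minimizer. Otherwise it is obstructing.

(i) Let $D_1\supseteq\dots\supseteq D_{N+1}$ be a path in the tree, where $D_k$ was split using $X_k$. By step 3, there is a point $x_k\in K(X_k)$ at distance at least $\theta\delta^*/3$ from the half-space added to form $D_{k+1}$. For $k<l\le N$ we have $x_l\in K(X_l)\subseteq D_l\subseteq D_{k+1}$. Hence $\|x_k-x_l\|\ge\theta\delta^*/3$.

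By Lemma 2.2(ii), all these points lie in a ball of radius $R$. Comparing volumes gives $N\le(1+6R/(\theta\delta^*))^n$. A binary tree of bounded depth is finite.

(ii) Let $d^*$ lack Property $\mathcal S$. With probability one, none of the countably many hyperplanes passes through $d^*$. Then $d^*$ is interior to a current cell at every step. By Lemma 4.3, that cell has value less than $v^*$. So the selected matrix never has rank one. ∎

*Note 4.1.* Theorem 4.4 does not cover subdivisions placed exactly through a minimizer that lacks Property $\mathcal S$. For classical problems with $n=2$, a suitable hyperplane always succeeds [22, Corollary 5.3]. Section 6 shows that for $n=3$ all subdivisions may fail.

## 5. Exact relaxation for classical, generic, and well-conditioned problems.

For two ellipsoids, Property $\mathcal S$ has a simple meaning.

**Corollary 5.1.** *Let $m=2$, $Q_2\succ0$, $J=\{1,2\}$, and $\tau_2=0$. Suppose that $(QP)$ satisfies the Slater condition, has a positive duality gap, and has $\nabla q_0\ne0$ at each global minimizer. Then statements* (a)–(d) *of Theorem 4.4 hold if and only if, for each global minimizer $d^*$, there is $c>0$ with $q_0(d)-v^*\ge c\|d-d^*\|^2$ for all $d\in\Omega$ near $d^*$.*

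*Proof.* The constraints are convex, so the Slater condition implies the Mangasarian–Fromovitz condition. All multipliers can thus be scaled to $y_0=1$. Under that condition, quadratic growth holds if and only if each nonzero $e$ in the critical cone

$$
C=\{e:\nabla q_0(d^*)^Te\le0,\ \nabla q_i(d^*)^Te\le0\text{ for active }i\}
$$

has $e^TH(y)e>0$ for some multiplier $y$; see [6, Chapter 3].

As $\nabla q_0(d^*)\ne0$, at most one of $y_1,y_2$ is zero. So $C$ is cut from $T(y)$ by at most one inequality, and $C\cup(-C)=T(y)$ for every multiplier $y$. If the multiplier is unique, the equivalence follows.

Otherwise the multipliers form a segment $[y',y'']$ and share one space $T$. Property $\mathcal S$ again implies growth. Conversely, growth and compactness give $c'>0$ with $\max\{e^TH(y')e,\,e^TH(y'')e\}\ge c'\|e\|^2$ on $T$. Yuan's lemma [23] states that two quadratic forms with nonnegative pointwise maximum have a positive semidefinite convex combination. Hence $H(y)\succeq c'I$ on $T$ for some $y\in[y',y'']$. ∎

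If the ball constraint is inactive, a constraint with $\tau_i>0$ does not enter $I(y)$. One slack variable removes this difficulty. Let $(QP^+)$ be the problem in $(d,s)\in\mathcal R^{n+1}$ obtained by replacing $q_1$ with $q_1^+=\|d\|^2+s^2-1$ and adding the constraint $-q_1^+\le0$. It has the form (1.1), with the same optimal value and the same SDP value as $(QP)$.

Call a minimizer of $(QP)$ *nondegenerate* if it has a multiplier with $y_0=1$ such that $y_i>0$ for every active constraint and $H(y)$ is positive definite on the orthogonal complement of the active gradients.

**Corollary 5.2.** *Let $J=\{1,\dots,m\}$. Suppose that $(QP)$ has a positive duality gap and that all its global minimizers are nondegenerate. Then Algorithm 4.5 applied to $(QP^+)$ stops with a global minimizer. If $Q_i\succ0$ and $\tau_i=0$ for all $i\geq1$, the same holds for $(QP)$ itself. For fixed $n$ and $m$, all global minimizers are nondegenerate for Lebesgue-almost all coefficients of $q_0,q_2,\dots,q_m$.*

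*Proof.* If all $\tau_i=0$, nondegeneracy gives Property $\mathcal S$ directly.

For $(QP^+)$, let $(d^*,s^*)$ be a global minimizer. Assign the weights $y_1+1$ and $1$ to $q_1^+$ and $-q_1^+$, and keep the other $y_i$. Since $y_1s^*=0$, this gives a multiplier, with Hessian $\operatorname{diag}(H(y),y_1)$. Its space $T$ consists of the pairs $(e,e_s)$ with

$$
d^{*T}e+s^*e_s=0,\qquad\nabla q_i(d^*)^Te=0\quad\text{for active }i\ge2.
$$

If $s^*=0$, then $y_1>0$ and $e$ is orthogonal to all active gradients of $(QP)$. If $s^*\ne0$, the ball constraint of $(QP)$ is inactive, and $e=0$ forces $e_s=0$. In both cases the Hessian is positive definite on $T$. Theorem 4.6(i) applies.

Spingarn and Rockafellar [18] proved that, for a smooth program, every local minimizer is nondegenerate for almost all linear perturbations of the objective together with constant perturbations of the constraints. By Fubini's theorem, the last assertion holds with some negative constant in place of $c_1=-1$. Rescaling $d$ gives it for $c_1=-1$. ∎

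The depth bound in Theorem 4.6 grows with $n$. We now show that the number of cells needed does not, once the conditioning is fixed. Multiplying $q_i$ and $\tau_i$ $(i\ne1)$ by positive constants, we may assume that

$$
\|Q_i\|\le1\quad(i=0,\dots,m),\qquad\tau_i\le2\quad(i\in J).\tag{5.1}
$$

Let $\Delta$ be the unit simplex in $\mathcal R^{m+1}$. For $\gamma\in(0,1]$, call $(QP)$ *$\gamma$-conditioned* if it has a global minimizer $d^*$ and a multiplier $y^*\in\Delta$ such that

$$
\max\{q_0(d)-v^*,q_2(d),\dots,q_m(d)\}\ge\gamma\|d-d^*\|^2\quad\text{for }\|d\|\le1,\tag{5.2}
$$

$$
y_i^*\ge\gamma\quad(i\in I(y^*)),\qquad H(y^*)+\gamma^{-1}\sum_{i\in I(y^*)}g_ig_i^T\succeq\gamma I.\tag{5.3}
$$

*Note 5.1.* If the global minimizer is unique and has Property $\mathcal S$, such a $\gamma$ exists. Indeed, (5.3) holds for small $\gamma$ by Finsler's lemma. Suppose that (5.2) fails for $\gamma=1/k$ at $d_k=d^*+x_k$, for every $k$. Then $0\ne x_k\to0$ by uniqueness. By (4.1), $x_k^TH(y^*)x_k\le\|x_k\|^2/k$, and $q_i(d_k)=O(\|x_k\|^2)$ whenever $i\ge1$ and $y_i^*>0$. So any limit point $e$ of $x_k/\|x_k\|$ lies in $T(y^*)$ and has $e^TH(y^*)e\le0$, which is impossible.

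**Theorem 5.3.** *For each $m$ and $\gamma\in(0,1]$ there is a number $N(m,\gamma)$, independent of $n$, with the following property. If $(QP)$ has a positive duality gap, satisfies* (5.1), *and is $\gamma$-conditioned, then a subdivision with at most $N(m,\gamma)$ cells eliminates the gap. The subdivision is constructed from $\gamma$ and $Q_0,\dots,Q_m$ alone.*

The proof uses vectors that are orthogonal with respect to all the $Q_i$. This device is familiar from the convexity of the joint essential numerical range [12].

*Proof.* Let $\mathcal Y$ be the set of points of $\Delta$ whose coordinates are multiples of $1/\lceil4(m+1)/\gamma\rceil$. Each point of $\Delta$ is within $\ell_1$-distance $\gamma/4$ of $\mathcal Y$. Put $k=(m+1)|\mathcal Y|+1$ and $r=k|\mathcal Y|$.

For $y\in\mathcal Y$, let $V_y$ be spanned by orthonormal eigenvectors of $H(y)$ for its $k$ smallest eigenvalues. Let $W=\sum_yV_y$; if $n<k$, let $W=\mathcal R^n$. Then $\dim W\le r$. Let $\Pi$ be the orthogonal projector onto $W$, and write $H=H(y^*)$.

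*Step 1.* We claim the following.

(A) $H\succeq(\gamma/2)I$ on $W^\perp$.

(B) Let $z\in\mathcal R^n$, and let $\Sigma'\succeq0$ have range in $W^\perp$. Then there is $e$ with $\|e\|^2=\operatorname{tr}\Sigma'$ such that
$$\nabla q_i(z)^Te=0,\qquad e^TQ_ie\le Q_i\bullet\Sigma'+(\gamma/2)\|e\|^2\qquad(i=0,\dots,m).$$

Both claims are trivial if $W=\mathcal R^n$, so assume $n\ge k$. Let $\lambda_k$ denote the $k$th smallest eigenvalue. By (5.3), $H\succeq\gamma I$ on a subspace of codimension at most $m$, so $\lambda_k(H)\ge\gamma$. Take $y\in\mathcal Y$ within distance $\gamma/4$ of $y^*$. Then $\|H(y)-H\|\le\gamma/4$, and on $W^\perp$ we have $H(y)\succeq\lambda_k(H(y))I\succeq(3\gamma/4)I$. This proves (A).

For (B) we may assume $\operatorname{tr}\Sigma'=1$. Choose unit vectors $e_y\in V_y$ successively. Require each to be orthogonal to all $\nabla q_i(z)$, and to all $Q_ie_{y'}$ with $e_{y'}$ already chosen. These are fewer than $k$ linear conditions. Since $Q_1=I$, the $e_y$ are orthonormal. Moreover,

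$$
e_y^TH(y)e_y\le\lambda_k(H(y))\le H(y)\bullet\Sigma'.
$$

The numbers $\alpha_{iy}=e_y^TQ_ie_y-Q_i\bullet\Sigma'$ lie in $[-2,2]$. So for every $y'\in\Delta$ there is $y\in\mathcal Y$ with $\sum_iy_i'\alpha_{iy}\le\gamma/2$. The minimax theorem gives a probability vector $\mu$ on $\mathcal Y$ with $\sum_y\mu_y\alpha_{iy}\le\gamma/2$ for all $i$. Take $e=\sum_y\sqrt{\mu_y}\,e_y$.

*Step 2.* Put $\xi=\gamma^2/(30m)$, and choose $h=h(m,\gamma)>0$ with

$$
(6/\gamma)\big(h+\sqrt{2rh/\gamma}\big)\le\xi.
$$

Suppose that some obstructing $X$ has $\operatorname{diam}\Pi K(X)\le h$. We use the notation of Lemma 4.2.

Let $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$. Then $\Sigma-\Sigma'=\Pi\Sigma+(I-\Pi)\Sigma\Pi$. Each summand has rank at most $r$, and norm at most $h$ by Lemma 2.2(iii). Thus $|Q_i\bullet(\Sigma-\Sigma')|\le2rh$.

Take $e$ from (B). Since $z^Te=0$ and $\|e\|^2\le\operatorname{tr}\Sigma$, the points $z\pm e$ lie in the unit ball. They satisfy

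$$
q_i(z\pm e)\le L_X(q_i)+2rh+(\gamma/2)\|e\|^2,\qquad i=0,\dots,m.
$$

One of them has squared distance at least $\|\zeta\|^2+\|e\|^2$ from $d^*$. Hence (5.2) gives $\|\zeta\|^2\le2rh/\gamma$. By (5.1) and (5.3), $\kappa_i\le6/\gamma$. For $\hat S=S/\sigma$, Lemma 4.2 now yields

$$
H\bullet\hat S\le0,\qquad\|\Pi\hat Sg_i\|\le\xi\quad(i\in I(y^*)).\tag{5.4}
$$

*Step 3.* Put $U=\hat S^{1/2}$ and $F=\sum_{i\in I(y^*)}Ug_ig_i^TU$. Let $\Gamma$ be the spectral projector of $F$ for the eigenvalues greater than $\xi$. Write $\hat S=S_1+S_2$, where $S_1=U\Gamma U$ and $S_2=U(I-\Gamma)U$. Since $\Gamma\preceq F/\xi$ and $\operatorname{rank}F\le m$,

$$
\Pi\bullet S_1\le\xi^{-1}\sum_i\|\Pi\hat Sg_i\|^2\le m\xi,\qquad\sum_ig_i^TS_2g_i=F\bullet(I-\Gamma)\le m\xi.
$$

For $x=x_1+x_2$ with $x_1\in W$ and $x_2\in W^\perp$, claim (A) and $\|H\|\le1$ give

$$
x^THx\ge\tfrac\gamma2\|x_2\|^2-2\|x_1\|\|x_2\|-\|x_1\|^2\ge\tfrac\gamma4\|x\|^2-\tfrac6\gamma\|x_1\|^2.
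$$

Apply this to $S_1$, and apply (5.3) to $S_2$. We obtain $H\bullet\hat S\ge\gamma/4-7m\xi/\gamma>0$, contrary to (5.4).

Thus $\operatorname{diam}\Pi K(X)>h$ for every obstructing $X$. Cover the unit ball of $W$ by at most $N(m,\gamma)=\lceil2\sqrt r/h\rceil^r$ cubes of side $h/\sqrt r$. Their preimages under $\Pi$ form a subdivision. None of these cells contains the body of an obstructing matrix, so each has value at least $v^*$. ∎

## 6. A three-dimensional classical CDT problem.

We finally show that degeneracy can defeat every subdivision. Let $n=3$, $m=2$, $J=\{1,2\}$, and $\tau_2=0$. Put $d^*=(0,0,1)^T$ and

$$
\alpha=1-d_3,\qquad\beta=1+d_3,\qquad\rho=\beta d_2-\alpha d_1,\qquad f=\alpha^2-d_1d_2.
$$

For $\varepsilon\ge0$, let $(QP_\varepsilon)$ be the problem with

$$
q_1=\|d\|^2-1,\qquad q_2=q_1+\rho,\qquad q_0=f-q_1-q_2+\varepsilon\|d-d^*\|^2.
$$

The eigenvalues of $Q_2$ are $1$ and $1\pm1/\sqrt2$, and $q_1(0)=q_2(0)=-1$. So this is a classical CDT problem satisfying the Slater condition.

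**Lemma 6.1.** *The problem $(QP_\varepsilon)$ has $v^*=0$ and the unique global minimizer $d^*$. This minimizer has Property $\mathcal S$ if and only if $\varepsilon>0$.*

*Proof.* Since $q_1=d_1^2+d_2^2-\alpha\beta$, expansion gives

$$
\beta f=\alpha d_2^2-\alpha q_1-d_1\rho.\tag{6.1}
$$

Using $\alpha+\beta=2$, we get

$$
\beta(f-q_1-q_2)=\alpha d_2^2-(2-d_1)q_1-(\beta+d_1)q_2.
$$

Let $d\in\Omega$. If $d_3\le0$, then $q_0\ge f\ge1/2$. If $d_3>0$, the three terms on the right are nonnegative. They all vanish only if $q_1=\rho=\alpha d_2^2=0$, which forces $d=d^*$. As $d^*\in\Omega$ and $q_0(d^*)=0$, the first assertion follows.

At $d^*$ the constraint gradients are $(0,0,2)^T$ and $(0,2,2)^T$. The only multiplier, up to scale, is $y=(1,1,1)$. The space $T(y)$ is spanned by $e=(1,0,0)^T$, and $e^TH(y)e=\varepsilon$. ∎

For $0\le t\le1/2$, define

$$
\psi(t)=\frac2{1+\sqrt{1-4t^4}},\qquad Z=t^2\psi(t),\qquad d(t)=\frac{(2t,\ 2tZ,\ 1-Z)^T}{1+Z}.
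$$

Then $Z=t^2(1+Z^2)$. Along this curve, $\psi$ and $\beta$ lie in $[1,2]$, and $(d_1,\alpha,d_2)=\beta\,(t,Z,tZ)$. It follows that $q_1=q_2=0$ on the curve. By (6.1), $f=\beta^2\psi^3t^8$ there. Also $\|d(t)-d^*\|^2=2\alpha\le8t^2$. Therefore

$$
t^8\le q_0(d(t))\le40t^8\quad\text{whenever }t^6\ge\varepsilon.\tag{6.2}
$$

Every affine function $\ell$ is a linear combination of $\beta,d_1,\alpha,d_2$, so

$$
\ell(d(t))=\beta(d(t))\big(\lambda_0+\lambda_1t+(\lambda_2t^2+\lambda_3t^3)\psi(t)\big).\tag{6.3}
$$

Thus a product of two nonzero affine functions vanishes to order at most six at $t=0$, whereas $f$ vanishes to order eight. The next lemma turns this mismatch into a relaxed solution. It uses a signed combination of point evaluations, a standard way of separating a polynomial from sums of squares; see [5].

**Lemma 6.2.** *There is an absolute constant $\Lambda>2$ with the following property. Let $a>0$, $a^6\ge\varepsilon$, and $\Lambda a\le b\le1/2$. If a cell $D$ contains the arc $d([a,b])$, then $v(SOCP(D))<0$.*

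*Proof.* We first find a constant $C\ge1$ such that, whenever $0<2a\le b\le1/2$ and $\ell,\ell'$ are affine,

$$
|(\ell\ell')(d(b))|\le C(b/a)^6\int_1^2|(\ell\ell')(d(as))|\,ds.\tag{6.4}
$$

In (6.3) put $\mu_j=\lambda_ja^j$. Then $\ell(d(as))=\beta(d(as))F_{a,\mu}(s)$, where

$$
F_{a,\mu}(s)=\mu_0+\mu_1s+(\mu_2s^2+\mu_3s^3)\psi(as).
$$

For $a\in[0,1/4]$, this function is analytic on a neighborhood of $[0,2]$. It is not identically zero if $\mu\ne0$, because its four basis functions vanish to different orders at $0$. By compactness and homogeneity, there is $c>0$ with

$$
\int_1^2|F_{a,\mu}F_{a,\mu'}|\,ds\ge c\|\mu\|\|\mu'\|\quad\text{for all }a\in[0,1/4]\text{ and all }\mu,\mu'.
$$

On the other hand, $|\ell(d(b))|\le8(b/a)^3\|\mu\|$. This proves (6.4) with $C=\max\{1,64/c\}$.

Now let $\Lambda=150\sqrt C$ and $\vartheta=(a/b)^6/(2C)<1$. Define a linear functional on quadratic polynomials by

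$$
L(p)=\frac1{1-\vartheta}\Big(\int_1^2p(d(as))\,ds-\vartheta\,p(d(b))\Big).
$$

Let $X$ be obtained by applying $L$ to each entry of $(1;d)(1;d)^T$. Then $X_{00}=1$ and $M_1\bullet X=M_2\bullet X=0$.

By (6.4), $L(\ell\ell')\ge0$ whenever $\ell\ell'\ge0$ on the arc. Taking $\ell'=\ell$ shows that $X\succeq0$. Since the arc lies in $D\cap\mathcal E_1\cap\mathcal E_2$, all the SOC constraints hold as well. Finally, (6.2) gives

$$
(1-\vartheta)\,M_0\bullet X\le40(2a)^8-\vartheta b^8=a^8\Big(10240-\frac{(b/a)^2}{2C}\Big)<0.\qquad∎
$$

**Theorem 6.3.**

(i) *The problem $(QP_0)$ has a positive duality gap, and no subdivision eliminates it.*

(ii) *For $0<\varepsilon<(2\Lambda)^{-6}$, the problem $(QP_\varepsilon)$ has a positive duality gap, which every sufficiently fine subdivision eliminates. If the cells of an eliminating subdivision are defined by $N$ hyperplanes in total, then*

$$
4N+1\ge\frac{\frac16\log(1/\varepsilon)-\log2}{\log\Lambda}.
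$$

*Proof.* In both cases the gap is positive, by Lemma 6.2 with $D=\mathcal R^3$.

A hyperplane meets the curve in at most four points. To see this, put $A=\lambda_0+\lambda_1t$ and $B=\lambda_2+\lambda_3t$ in (6.3). The equations $A+BZ=0$ and $Z=t^2(1+Z^2)$ imply

$$
t^2(A^2+B^2)+AB=0.
$$

This polynomial has degree at most four. It is nonzero because $t^2(A^2+B^2)$ has higher degree than $AB$.

Suppose that a subdivision defined by $N$ hyperplanes eliminates the gap. Take $a_0\in(0,1/2)$ with $a_0^6\ge\varepsilon$. The hyperplanes divide $[a_0,1/2]$ into at most $4N+1$ intervals $[a,b]$. The arc over each interval lies in $\Omega$ and crosses no hyperplane, so it lies in a single cell. By Lemma 6.2, $b/a<\Lambda$ for each interval. Hence

$$
1/(2a_0)<\Lambda^{4N+1}.
$$

For $\varepsilon=0$ this fails when $a_0$ is small, which proves (i). For $\varepsilon>0$, take $a_0=\varepsilon^{1/6}$ to obtain the bound in (ii). The remaining assertion follows from Lemma 6.1 and Theorem 4.4. ∎

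*Note 6.1.* The lower bounds persist if the products $L_X(\ell_j\ell_{j'})\ge0$ of the cell inequalities are added, since the matrix in Lemma 6.2 satisfies them. Theorem 6.3 shows that the two-dimensional result [22, Corollary 5.3] does not extend to $n=3$ with any number of hyperplanes. It also shows that the dependence on $\gamma$ in Theorem 5.3 cannot be removed, because the cells constructed there use boundedly many hyperplanes for fixed $m$ and $\gamma$.
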